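# A Short Proof of the Error Bound for Variance-Based Rejects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the error probability of variance-based rejects (VBR), the algorithm of Faella, Finzi and Sauro for finding the best of $K$ sub-Gaussian arms within a fixed budget. We give a short proof of their main theorem, directly from the definition of a sub-Gaussian variable. Each suboptimal arm receives a weight of small expectation, and an error forces some weight to be at least one. The proof needs no decomposition into phases and invokes no concentration or maximal inequality. It also lowers the prefactor of the bound from $(K-1)(K+2)/2$ to $K-1$, and gives an exponent that is the best possible for VBR in the worst case when $K\ge 3$.

## 1 Introduction

This paper concerns *fixed-budget best arm identification*. A forecaster may draw $T$ samples in total from $K$ unknown distributions, called arms, and must then name the arm with the largest mean. A standard strategy is to sample the candidates in phases and discard some of them after each phase [1, 8]. The *variance-based rejects* (VBR) algorithm of Faella, Finzi and Sauro [3] uses empirical variances to decide how many arms to discard, and hence how long the next phase lasts. Their main theorem states that, on sub-Gaussian arms, its error probability decays exponentially in $T$, at a rate governed by a variance-dependent quantity $H_\sigma$.

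The only proof of this theorem that we know is the original one. Later work uses VBR as a baseline [6] or compares against its guarantee [2]. That proof splits the error event by phase, by rejection rule and by competing arm, applies a tail inequality to each piece, and counts the pieces. Analyses of related algorithms in [1, 5, 8] also proceed phase by phase, and [8] states a bound with prefactor $K-1$. Those analyses concern phase lengths fixed in advance, so they do not cover VBR.

Our contribution is a proof that does not look at individual phases. We keep one weight per suboptimal arm and inspect it once, when the run is over. The two underlying ideas are classical. Controlling an elimination procedure through the $K-1$ cumulative differences between the best arm and its rivals goes back at least to Paulson [7]. Our weights are stopped exponential supermartingales, in the tradition of Ville [10] and Wald [11]; see [4] for a modern account. What we add is the observation that, when the algorithm itself stops these weights, the whole theorem follows from one application of Markov's inequality. No result from these works is assumed.

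## 2 Preliminaries

### Problem setup

Let $[K]=\{1,\dots,K\}$ be the set of arms, with $K\ge2$. The $s$-th pull of arm $i$ yields a reward $x_{i,s}$, distributed as a random variable $X_i$ with mean $\mu_i$. All rewards are independent. Arm 1 is the unique best arm, so $\Delta_i=\mu_1-\mu_i>0$ for $i\neq1$. We take $T>K$, since otherwise the bound of [3] exceeds one. We write $err$ for the event that the returned arm is not arm 1.

Arm $i$ is *sub-Gaussian with parameter* $\sigma_i$ if[^1]

$$\mathbb E\big[e^{t(X_i-\mu_i)}\big]\le e^{\sigma_i^2t^2/2}\qquad\text{for all } t\in\mathbb R. \tag{1}$$

In [3], $\sigma_i^2$ is also the variance of $X_i$. Here any parameters $\sigma_i\ge0$ satisfying (1), not all zero, are allowed. The complexity measure of [3] is

$$H_\sigma=\max_{i\neq1}\frac{\sigma_1^2+\sigma_i^2}{\Delta_i^2}.$$

Let $\hat\mu_{i,s}$ be the average of $x_{i,1},\dots,x_{i,s}$. We drop $s$ when the average is over all pulls so far. For a parameter $\gamma>0$, the confidence bounds of arm $i$ are

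$$LB_i=\hat\mu_i-\gamma\hat\epsilon_i\qquad\text{and}\qquad UB_i=\hat\mu_i+\gamma\hat\epsilon_i,$$

where $\hat\epsilon_i\ge0$ is the estimated standard error. The error bound uses only that $LB_i\le\hat\mu_i\le UB_i$.

### Previous algorithms

**SR: Successive rejects [1].** This algorithm has $K-1$ phases. Phase $j$ brings every surviving arm to a total of

$$n_j=\left\lceil\frac{T-K}{\overline{\log}(K)\,(K+1-j)}\right\rceil,\qquad\text{where}\quad \overline{\log}(K)=\frac12+\sum_{i=2}^K\frac1i, \tag{2}$$

pulls, and then discards an arm of least empirical mean. VBR derives its phase lengths from the same numbers.

## 3 Variance-Based Rejects Algorithm

Algorithm 1 restates VBR. Ties are broken by any fixed rule.[^2]

> **Algorithm 1: VBR [3].** Start with $Q=[K]$, $\ell=0$ and $b=n_1$.
>
> 1. Pull every arm of $Q$ another $b$ times.
> 2. Let $R=\{i\in Q: UB_i<\max_{j\in Q}LB_j\}$. If this set is empty, let $R$ consist instead of one arm of least empirical mean in $Q$.
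> 3. If $|Q\setminus R|\ge2$, discard the arms of $R$ from $Q$. Then set
> $$b\leftarrow\Big\lfloor\frac1{|Q|}\sum_{j=\ell+1}^{K-|Q|}(n_{j+1}-n_j)(K-j)\Big\rfloor,\qquad \ell\leftarrow K-|Q|,$$
> and go back to step 1.
> 4. Otherwise (*catch-up phase*), pull every arm of $Q$ another $\lfloor B/|Q|\rfloor$ times, where $B$ is the unspent budget. Return an arm of greatest empirical mean in $Q$ and discard the others.

The order of the pulls within a phase is immaterial, so we arrange them in *sweeps*, each of which pulls every arm of the current set $Q$ once. There are at most $T$ sweeps, and the first $n_1$ contain all the arms. A discarded arm never comes back, so an arm $i$ that takes part in sweep $s$ yields $x_{i,s}$. Whether it takes part is determined by the earlier sweeps.

In the following statement, the right-hand bound is Theorem 1 of [3].

**Theorem 1** *Suppose that every arm $i$ satisfies (1). Then, for every $\gamma>0$, VBR satisfies*

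$$Pr(err)\;\le\;(K-1)\exp\Big(-\frac{n_1}{2H_\sigma}\Big)\;\le\;\psi(K)\exp\Big(-\frac{\phi(T,K)}{2H_\sigma}\Big),$$

*where*

$$\psi(K)=\frac{(K-1)(K+2)}2\qquad\text{and}\qquad\phi(T,K)=\frac{T-K}{\overline{\log}(K)\,(K+1)}.$$

**Proof.** Give each arm $i\ne1$ a weight, initially equal to 1. For $s=1,\dots,T$, if arms 1 and $i$ both take part in sweep $s$, multiply this weight by

$$F_{i,s}=\exp\Big(\frac{x_{i,s}-x_{1,s}}{H_\sigma\Delta_i}\Big).$$

Let $W_i$ be the final weight. By independence, (1) with $t=\pm1/(H_\sigma\Delta_i)$, and the definition of $H_\sigma$,

$$\mathbb E[F_{i,s}]\le\exp\Big(-\frac1{H_\sigma}+\frac{\sigma_1^2+\sigma_i^2}{2H_\sigma^2\Delta_i^2}\Big)\le\exp\Big(-\frac1{2H_\sigma}\Big)=:\rho<1 .$$

The factor $F_{i,s}$ is independent of the earlier sweeps, and these determine both the current weight and whether the factor is applied. So the expected weight never increases from $s-1$ to $s$. For $s\le n_1$ the factor is always applied, and the expected weight is multiplied by at most $\rho$. Hence $\mathbb E[W_i]\le\rho^{n_1}$.

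Now suppose that arm 1 is discarded, after exactly $s$ sweeps. At that moment some other arm $i\in Q$ has $\hat\mu_{i,s}\ge\hat\mu_{1,s}$, because either $UB_1<LB_i$, or arm 1 has the least empirical mean, or $i$ wins the catch-up phase. Both arms took part in sweeps $1,\dots,s$, and arm 1 takes part in no later sweep. Therefore

$$W_i=F_{i,1}\cdots F_{i,s}=\exp\Big(\frac{s\,(\hat\mu_{i,s}-\hat\mu_{1,s})}{H_\sigma\Delta_i}\Big)\ge1 .$$

The weights are positive, so Markov's inequality gives

$$Pr(err)\le\mathbb E[W_2+\dots+W_K]\le(K-1)\rho^{n_1}.$$

This is the first bound. The second follows from $K-1\le\psi(K)$ and, by (2), $n_1\ge\phi(T,K)$. □

The original prefactor is quadratic in $K$ because each rival is counted again in every phase. Here each rival is counted once. The three ways of discarding an arm also need no separate estimates, since they all imply the same inequality between empirical means.

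The proof also settles a point that [3] does not discuss. There, a tail inequality for a fixed number of samples is applied at the sample size reached in each phase. After the first phase that size depends on the rewards, and averages over data-dependent sample sizes need not even be unbiased [9]. That step therefore needs a further argument, such as a maximal inequality [4]. In our proof the random size $s$ appears only in an identity that holds run by run.

## 4 A Tight Instance

Only the first $n_1$ sweeps contribute to the exponent in Theorem 1. The following example, which is not needed for the proof, shows that nothing better holds in the worst case.

Let $K\ge3$ and $\gamma>0$, and let $T$ be large enough that $n_1\ge2$. Take $X_1\sim\mathcal N(\Delta,\sigma^2)$ with $\Delta,\sigma>0$, and let every other arm be constantly 0. Then $H_\sigma=\sigma^2/\Delta^2$, and $LB_i=UB_i=0$ for all $i\ne1$.

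Suppose that $\hat\mu_{1,n_1}<0$. After the first phase the largest lower bound is 0, so the confidence test rejects no constant arm. Arm 1 also has the least empirical mean. Step 2 thus yields $R=\{1\}$ in both of its cases. Since $K-1\ge2$ arms remain, arm 1 is discarded. Writing $\Phi$ for the standard normal distribution function, we obtain

$$\Phi\Big(-\sqrt{n_1/H_\sigma}\Big)\le Pr(err)\le(K-1)\exp\Big(-\frac{n_1}{2H_\sigma}\Big).$$

Since $\log\Phi(-z)\sim-z^2/2$ as $z\to\infty$, it follows that $\log Pr(err)\sim-n_1/(2H_\sigma)$ as $T\to\infty$.

## 5 Conclusions

We proved the error bound of Faella, Finzi and Sauro, with a linear prefactor, from one exponential moment and Markov's inequality. The argument uses only three features of VBR:

- The surviving arms are sampled equally often.
- Every arm is pulled at least $n_1$ times.
- An arm is discarded only when another candidate has an empirical mean at least as large.

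The first bound of Theorem 1 therefore holds for every fixed-budget elimination algorithm with these features, whatever its variance estimator and later phase lengths.

By Section 4, for $K\ge3$ the exponential rate for VBR cannot be improved in terms of $K$ and $H_\sigma$ alone. A bound that explains the empirical advantage of VBR over SR reported in [3] would have to use finer information about the arms.

[^1]: The definition printed in [3] has a minus sign in the right-hand exponent. This is a misprint, since the left-hand side is at least 1 by Jensen's inequality.

[^2]: The rounding of $b$ is not specified in [3], and it plays no role in the proof. Rounding down keeps the run within budget: the index ranges used in step 3 are disjoint, so step 1 spends in total at most $Kn_1+\sum_{j=1}^{K-2}(n_{j+1}-n_j)(K-j)=n_{K-1}+\sum_{j=1}^{K-1}n_j\le T$ pulls.
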